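\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\calF}{\mathcal{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Nbar}{\bar N}
\newcommand{\sbar}{\bar\sigma}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Proof length versus space for the frequency negative moments and other decreasing streaming sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $g$ be nonnegative and nonincreasing, and consider approximating $\sum g(f_d)$, summed over the nonzero frequencies of a stream of length $m$ on $n$ items.
Braverman and Chestnut bounded the space needed in terms of the value $\sigma(\epsilon)$ of an optimization problem.
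We ask how far the space can be lowered when an untrusted prover supplies a proof of $h$ bits.
For every such $g$, we show that a private-coin verifier making $k$ passes needs $\Omega(\sigma(\epsilon^2/h)/(hk))$ bits for a $(1\pm\epsilon)$-approximation.
For insertion-only streams we give one-pass schemes that match this bound, up to polylogarithmic factors in proof length and space, in two cases: every fixed negative moment $F_p$ at every accuracy, and every $g$ with $g(x)=O(g(2x))$ at constant accuracy.
For $F_{-1}$ with $n=m$ and constant $\epsilon$, the least possible sum of proof length and space is therefore $\tilde\Theta(m^{1/3})$.
Earlier results place it only between $m^{1/4}$ and $m^{1/2}$.
The lower bound rests on an inequality stating that, on every large combinatorial rectangle, the size of the intersection of two random sets keeps a constant fraction of its variance.
\end{abstract}

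\section{Introduction}

An \emph{insertion-only stream} is a list of at most $m$ items from $[n]$.
The \emph{frequency} $f_d$ counts the occurrences of item $d$, and $F_0=|\supp(f)|$ counts the items that occur.
For a function $g$ that is nonnegative and nonincreasing on the positive integers, we want a $(1\pm\epsilon)$-approximation to
\[g(f):=\sum_{d\in\supp(f)}g(f_d).\]
The main examples are the \emph{frequency negative moments} $F_p$, where $g(x)=x^p$ and $p<0$.

Braverman and Chestnut~\cite{BC15} found that the cost of this problem depends on the length of the stream, and they determined the cost up to a factor $1/\epsilon$ and logarithms.
It is often large.
For $F_{-1}$, with $n=m$ and constant $\epsilon$, it is about $\sqrt m$ bits, and $k$ passes save at most a factor of order $k$.

A standard way around a streaming lower bound is to let a powerful but untrusted prover annotate the stream with a proof~\cite{CCMT14}.
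For many exact problems, $h$ bits of proof divide the space by about $h$.
This holds for set disjointness~\cite{AW09}, which is the source of the lower bound in~\cite{BC15}.
One might therefore hope to verify $F_{-1}$ with proof length and space both about $m^{1/4}$.

We show that this is impossible and that the right exponent is $1/3$.
The general rule is that a proof of $h$ bits can divide the \emph{parameters} $m$ and $n$ by $h$, and can do no better.
For $F_{-1}$ on a large universe, this saves only a factor $\sqrt h$ in space.
We prove the lower bound for every decreasing function.
We prove the matching upper bound for functions that satisfy a regularity condition, including all negative moments.

The model and the theorems are stated below, and Section~\ref{sec: background} compares them with earlier work.
Section~\ref{sec: moments} specializes them to $F_p$.
The lower bound is proved in Section~\ref{sec: lower} and the upper bound in Section~\ref{sec: upper}, with one ingredient of each postponed to an appendix.
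Section~\ref{sec: computing} shows how to compute the bound and justifies the rule just stated.

\subsection{Preliminaries}

Throughout, $n\le m$, $0<\epsilon\le1/2$, and $L=\lceil\lg(4m)\rceil$.
These parameters are known in advance.
The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log(m/\epsilon)$.
Following~\cite{BC15}, we call $g$ \emph{decreasing} if $g(0)=0$ and $g$ is nonnegative and nonincreasing on the positive integers.
We assume $g(1)>0$.
Let $\calF=\{f\in\N^n:\sum_df_d\le m\}$.
The parameter of Braverman and Chestnut is
\begin{equation}\label{eq: sigma}
\sigma(\alpha)=\sigma(\alpha,g,m,n):=\max\{|\supp(f)|: f\in\calF,\ g(f)\le\alpha^{-1}g(1)\}.
\end{equation}

Let $h,v\ge1$ be integers.
An \emph{$(h,v)$-scheme} is a streaming algorithm, called the verifier, that has $v$ bits of memory, receives a proof $w\in\{0,1\}^h$, and either rejects or outputs a number.
Its coins are private, so $w$ does not depend on them.
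A number is \emph{accurate} if it is within $\epsilon g(f)$ of $g(f)$.
For every stream we require the following.
\begin{itemize}
\item \emph{Completeness.} For some $w$, the verifier outputs an accurate number with probability at least $2/3$.
\item \emph{Soundness.} For every $w$, the verifier outputs an inaccurate number with probability at most $1/3$.
\end{itemize}

In the lower bound, $w$ may depend on the whole stream and the verifier may consult it at any time for free.
(Annotation interleaved with the stream is covered by writing its positions into $w$, which multiplies $h$ by $O(L)$.)
Our upper bounds hold in the more restrictive \emph{online} model of~\cite{CCGT14}.
The honest prover sends a random seed before it sees the stream and sends the rest of the proof after the stream ends.
The verifier reads the seed, the stream and the rest of the proof once each, in that order.
The completeness probability then includes the choice of seed, while soundness must hold for every seed.

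As in~\cite{BC15}, we do not charge for evaluating $g$ or for holding its real values.
The same goes for the coefficients of the polynomials defined next.
We say that $g$ has \emph{local degree $D\ge1$ at accuracy $\epsilon$} if, for each $x\in[2m]$, some real polynomial $P_x$ of degree at most $D$ satisfies
\[|P_x(z)-g(z)|\le\epsilon g(z)\qquad\text{for all integers $z$ with }|z-x|\le x/4.\]

\subsection{Our results}

Both theorems are expressed through the quantity
\begin{equation}\label{eq: sigma h}
\sigma_h:=\frac1h\,\sigma(\epsilon^2/h,g,m,n).
\end{equation}
We show in Section~\ref{sec: computing} that $1+\sigma_h$ is within a constant factor of $1+\sigma(\epsilon^2,g,\lfloor m/h\rfloor,\lfloor n/h\rfloor)$.
Our main result is the following lower bound.

\begin{theorem}\label{thm: lower}
For every decreasing function $g$, every $k$-pass $(h,v)$-scheme for $g(f)$ on insertion-only streams has $v=\Omega(\sigma_h/k)$.
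The implied constant is absolute.
\end{theorem}

To see why $\sigma_h$ should be the answer, split the streams into two kinds.
If $F_0>h\sigma_h$, then \eqref{eq: sigma} forces $g(f)$ to be large, and a private sample of $O(\lceil\sigma_h\rceil)$ items estimates it with no help from the prover.
If $F_0\le h\sigma_h$, we can hope for an algebraic protocol in which the product of proof length and space is about $F_0$.
The difficulty is that $g$ is not a polynomial of low degree.
We get around it by having the prover certify a partition of the items into classes of similar frequency, together with the power sums of each class.
We call these data a \emph{profile}; the definition is in Section~\ref{sec: upper}.
Algorithm~\ref{algo: verifier} combines the two cases.

\begin{algorithm}
\begin{algorithmic}[1]
\State Choose an integer $\sbar$ with $h\sigma_h\le\sbar\le\min\{n,7h\sigma_h\}$, and let $V=\lceil2\sbar/h\rceil$.
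\State During the pass, compute an estimate $\hat F$ of $F_0$ and a private sample $W$ of $O(V)$ items, taken at rate $q$ (Lemma~\ref{lem: sampling}).
\State During the same pass, run the profile verifier for $2\sbar$ items and degree $D$ (Proposition~\ref{prop: profile}).
\State If $\hat F>2\sbar$, output $q^{-1}\sum_{d\in W}g(f_d)$.
\State Otherwise check the proof of the profile. Reject if the check fails, and else use the profile to output $\sum_{d\in\supp(f)}P_{x_d}(f_d)$.
\end{algorithmic}
\caption{Verifier for a decreasing function of local degree $D$.}
\label{algo: verifier}
\end{algorithm}

\begin{theorem}\label{thm: upper}
Let $g$ be decreasing and let $h\ge1$.
There is an online one-pass scheme for $g(f)$ on insertion-only streams in each of the following cases.
\begin{enumerate}
\item[(a)] If $g$ has local degree $D$ at accuracy $\epsilon$, the proof has $h(DL)^{O(1)}$ bits and the verifier uses $\lceil\sigma_h\rceil(DL)^{O(1)}$ bits.
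\item[(b)] If $g(x)\le\kappa g(2x)$ for all $x\ge1$, the proof has $hL^{O(1)}$ bits and the verifier uses $\kappa\epsilon^{-2}\lceil\sigma_h\rceil L^{O(1)}$ bits.
\end{enumerate}
\end{theorem}

Since $h\sigma_h$ is nondecreasing in $h$, multiplying the proof length by some factor lowers $\sigma_h$ by at most that factor.
The two theorems therefore match up to polylogarithmic factors when $D$ is polylogarithmic, and also when $\kappa$ and $\epsilon$ are constants.
The scheme in part~(a) keeps the universality of the sketch in~\cite{BC15}.
Until the output step, it depends on $g$ and $\epsilon$ only through the upper bounds $\sbar$ and $D$, so a single proof serves every function that obeys those bounds.

An ordinary streaming algorithm is a scheme with $h=1$.
At this endpoint, Theorem~\ref{thm: lower} gives $\Omega(\sigma(\epsilon^2)/k)$ in place of the bound $\Omega(\sigma(\epsilon)/k)$ of~\cite{BC15}.

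Theorem~\ref{thm: upper} has three limitations.
It does not allow deletions, although Theorem~\ref{thm: lower} of course applies to streams that have them.
It does not give a matching bound for functions with a sudden large drop, such as the indicator of $1\le x\le T$ for large $T$.
Finally, it controls only proof length and space: the logarithmic factors are large, and the verifier as described takes superpolynomial time.

\subsection{Background}\label{sec: background}

For algorithms without a prover, Braverman and Chestnut~\cite{BC15} proved a lower bound of $\Omega(\sigma(\epsilon)/k)$ and an upper bound of $\tilde O(\sigma(\epsilon)/\epsilon)$.
We reuse their encoding of two sets as a stream, their passage to vectors with equal frequencies, and their idea of sampling the support.
Braverman, Chestnut, Woodruff, and Yang~\cite{BCWY16} later classified almost all functions $g$ according to whether subpolynomial space suffices, again without a prover.

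Annotated streams were introduced by Chakrabarti, Cormode, McGregor, and Thaler~\cite{CCMT14}, who built on the Merlin--Arthur protocol of Aaronson and Wigderson~\cite{AW09}.
When $m=O(n)$, they verify general frequency sums exactly with $h+v=\tilde O(n^{2/3})$, and Ghosh~\cite{Gho20} improved the logarithmic factors.
Chakrabarti, Cormode, Goyal, and Thaler~\cite{CCGT14} verify positive integer moments at cost $\tilde O(F_0^{2/3})$.
Gur and Raz~\cite{GR15} count distinct elements at cost $\tilde O(\sqrt n)$, in a stronger model where prover and verifier share trusted random bits.
Ghosh and Shah~\cite{GS24} prove lower bounds for turnstile streams with very large frequencies.

For $F_{-1}$ with $n=m$ and constant $\epsilon$, none of the private-coin schemes above improves on the $\tilde O(\sqrt m)$ bits of~\cite{BC15}.
In the other direction, the reduction of~\cite{BC15} and Klauck's Merlin--Arthur lower bound for disjointness~\cite{Kla03} give $hv=\Omega(\sqrt m)$, and so $h+v=\Omega(m^{1/4})$.
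Theorem~\ref{thm: lower} strengthens this to $hv^2=\Omega(m)$.

Our lower bound concerns the problem of estimating the size of an intersection.
Without a prover, its dense case is the Gap-Hamming problem, settled by Chakrabarti and Regev~\cite{CR12}, with later proofs by Vidick~\cite{Vid12}, Sherstov~\cite{She12}, and Sawettamalya and Yu~\cite{SY26}.
Pagh, St\"ockel, and Woodruff~\cite{PSW14} treat small intersections for one-way protocols.
With a prover, the closest results are Klauck's bound and the Merlin--Arthur bound of Gur and Raz~\cite{GR15} for Gap-Hamming.
We need a bound for every intersection density and for a gap of $\sqrt h$ standard deviations.

Several steps of that proof have precedents.
Removing the prover by amplifying and then guessing the proof is from~\cite{Kla03}.
Conditioning to make the two inputs independent is from Razborov~\cite{Raz92} and Bar-Yossef et al.~\cite{BJKS04}.
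The use of two opposite tilts follows~\cite{CR12}, and second moments of inner products on large sets appear in~\cite{Vid12}.
What we add is Lemma~\ref{lem: variance}, which holds uniformly in the density, and its proof through Lemma~\ref{lem: bessel}.
The sources of the tools in the upper bound are given in Appendix~\ref{app: details}.

\section{The frequency negative moments}\label{sec: moments}

We first work out what the theorems say for $g(x)=x^p$ with $p<0$.

The value of $\sigma$ was computed in~\cite{BC15}, and we recall the calculation.
For $\alpha\le1$ let $s_0=(m^{-p}/\alpha)^{1/(1-p)}$.
By convexity, a vector in $\calF$ with support size $s$ has $F_p\ge s^{1-p}m^p$, so $\sigma(\alpha)\le\min\{n,s_0\}$.
Conversely, $\sigma(\alpha)\ge1$, and if $s=\lfloor\min\{n,s_0\}/2\rfloor$ is positive then $s$ items of frequency $\lfloor m/s\rfloor\ge m/(2s)$ are feasible in \eqref{eq: sigma}.
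Hence $\sigma(\alpha)=\Theta(\min\{n,s_0\})$.

Next we bound the local degree.
Write $z=x(1+u)$.
The function $(1+u)^p$ is analytic on the complex disc $|u|\le1/2$, with modulus at most $2^{|p|}$.
By Cauchy's estimate, its Taylor polynomial of degree $D$ has error at most $2^{|p|-D}$ on $[-1/4,1/4]$.
On that interval $(1+u)^p\ge2^{-|p|}$, so $D=\lceil2|p|+\lg(1/\epsilon)\rceil$ suffices.

\begin{corollary}\label{cor: moments}
Fix $p<0$, consider insertion-only streams, and let
\[v^*=\min\left\{\frac nh,\ \epsilon^{\frac{-2}{1-p}}\left(\frac mh\right)^{\frac{-p}{1-p}}\right\}.\]
Every $k$-pass $(h,v)$-scheme for $F_p$ has $v=\Omega(v^*/k)$, and there is an online one-pass scheme with proof length $\tilde O(h)$ and space $\tilde O(\lceil v^*\rceil)$.
The least value of $h+v$ over one-pass schemes is
\[\tilde\Theta\left(\min\left\{\sqrt n,\ \epsilon^{\frac{-2}{1-2p}}\,m^{\frac{-p}{1-2p}}\right\}\right).\]
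\end{corollary}

The last claim follows because $v^*$ decreases with $h$ and equals $h$ at the displayed value.
For $p=-1$ the trade-off is $v^*=\min\{n/h,\epsilon^{-1}\sqrt{m/h}\}$, and the least total cost is $\tilde\Theta(\min\{\sqrt n,(m/\epsilon^2)^{1/3}\})$.

\section{Lower bounds for verifying decreasing sums}\label{sec: lower}

Alice and Bob hold sets $X,Y\subseteq[s]$, which we identify with vectors in $\{0,1\}^s$.
Let $N=|X\cap Y|$.
A scheme for $g(f)$ lets them verify that $N$ is close to its expected value, and a cheap protocol for that task yields large rectangles on which $N$ is unusually concentrated.
We show that there are no such rectangles.

The first lemma bounds the variance of an inner product.
It is essential that the two vectors are revealed in opposite orders.

\begin{lemma}\label{lem: bessel}
If $X$ and $Y$ are independent bounded random vectors in $\R^s$, then
\[\Var\langle X,Y\rangle\ge\sum_{j=1}^sE[\Var(X_j\mid X_{<j})]\cdot E[\Var(Y_j\mid Y_{>j})].\]
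\end{lemma}
\begin{proof}
Let $\xi_j=X_j-E[X_j\mid X_{<j}]$ and $\zeta_j=Y_j-E[Y_j\mid Y_{>j}]$.
The products $\xi_j\zeta_j$ have mean zero and are pairwise orthogonal.
Their squared norms $c_j=E\xi_j^2\,E\zeta_j^2$ are the terms on the right side.
By independence,
\[E[\langle X,Y\rangle\,\xi_j\zeta_j]=\sum_iE[X_i\xi_j]\,E[Y_i\zeta_j].\]
The first factor vanishes for $i<j$ and the second vanishes for $i>j$, so the sum equals $c_j$.
Therefore
\[0\le\Var\Big(\langle X,Y\rangle-\sum_j\xi_j\zeta_j\Big)=\Var\langle X,Y\rangle-\sum_jc_j.\qedhere\]
\end{proof}

For $\theta>0$, let $\mu_\theta$ be the distribution in which the pairs $(X_j,Y_j)$ are independent and take the values $00,10,01,11$ with probabilities proportional to $2,1,1,\theta$.
A \emph{rectangle} is a set $A\times B$ with $A,B\subseteq\{0,1\}^s$.

\begin{lemma}\label{lem: variance}
If $0<\theta\le1/2$ and $R$ is a rectangle with $\mu_\theta(R)\ge e^{-s/256}$, then
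\[\Var_{\mu_\theta}(N\mid R)\ge\theta s/128.\]
\end{lemma}

The idea is to condition on variables that make $X$ and $Y$ independent and then apply Lemma~\ref{lem: bessel}.
An entropy bound shows that, on average, half of the coordinates contribute $\Omega(\theta)$ each.
The full proof is in Appendix~\ref{app: variance}.

The family $\mu_\theta$ is closed under reweighting by $e^{uN}$.
Lemma~\ref{lem: variance} therefore controls the exponential moments of $N$ on $R$, which gives the communication bound that we need.

\begin{lemma}\label{lem: communication}
There are absolute constants $c,C>0$ such that the following holds whenever $1\le h\le t\le s$ and $h\le cs$, where $t$ is real.
Let $\theta=t/(4s)$, $\Nbar=E_{\mu_\theta}N\le t/16$, and $\Delta=\sqrt{ht}$.
Suppose that a public-coin protocol accepts with probability at least $2^{-h-1}$ when $|N-\Nbar|\le\Delta$, and with probability at most $e^{-Ch}$ when $|N-\Nbar|>12\Delta$.
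Then it communicates at least $s/2048$ bits, counting the announcement of the verdict.
\end{lemma}
\begin{proof}
Set
\[K=2^{14},\qquad C=K^2e^K/4,\qquad\lambda=K\sqrt{h/t},\qquad\Phi=\tfrac t4(e^\lambda+e^{-\lambda}-2).\]
Since $\lambda\le K$, we have $K^2h/4\le\Phi\le Ch$ and $\theta(e^\lambda-1)\le\theta\lambda e^K\le Ke^K\sqrt{h/s}/4$.
Also $\theta\le1/4$.
So for a small enough absolute constant $c$,
\begin{equation}\label{eq: small c}
\theta e^\lambda\le1/2,\qquad\Phi\le s/512,\qquad e^{-s/2048}\le2^{-h-3}.
\end{equation}

Expectations in this proof are under $\mu_\theta$.
Let $Z(u)=Ee^{u(N-\Nbar)}$.
As $N$ is binomial, $0\le\ln Z(u)\le\Nbar(e^u-1-u)$.
Hence
\begin{equation}\label{eq: mgf}
Z(u)\le Z(u)Z(-u)\le e^\Phi\qquad\text{for }|u|\le\lambda.
\end{equation}
Let $\pi(X,Y)$ be the acceptance probability, and define
\[\Xi=E\big[\pi(X,Y)\cosh(\lambda(N-\Nbar))\big].\]
Splitting according to whether $|N-\Nbar|\le12\Delta$ gives
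\begin{equation}\label{eq: Xi upper}
\Xi\le e^{12\lambda\Delta}+e^{-Ch}e^\Phi\le2e^{12Kh}.
\end{equation}

Call a rectangle $R$ \emph{large} if $\mu_\theta(R)\ge e^{-s/1024}$.
The density of $\mu_{\theta e^u}$ with respect to $\mu_\theta$ is $e^{u(N-\Nbar)}/Z(u)$, so Cauchy--Schwarz gives
\[\mu_\theta(R)^2\le\mu_{\theta e^u}(R)\,Z(u)Z(-u).\]
By \eqref{eq: small c} and \eqref{eq: mgf}, a large $R$ has $\mu_{\theta e^u}(R)\ge e^{-s/256}$ for all $|u|\le\lambda$.
For such an $R$ let $\psi(u)=\ln E[e^{u(N-\Nbar)}\mid R]$.
Then $\psi(0)=0$, and Lemma~\ref{lem: variance} gives
\[\psi''(u)=\Var_{\mu_{\theta e^u}}(N\mid R)\ge te^u/512\qquad\text{for }|u|\le\lambda.\]
Consequently $\psi(\lambda)+\psi(-\lambda)=\int_{-\lambda}^\lambda(\lambda-|u|)\psi''(u)\,du\ge\Phi/128$.
By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq: cosh}
E[\cosh(\lambda(N-\Nbar))\mid R]\ge e^{\Phi/256}\ge e^{K^2h/1024}=e^{16Kh}.
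\end{equation}

Suppose now that the protocol communicates fewer than $s/2048$ bits.
For each setting of the coins, the accepted inputs form a disjoint union of at most $2^{s/2048}$ rectangles.
Those that are not large have total measure at most $e^{-s/2048}\le2^{-h-3}$.
By Chebyshev's inequality, $|N-\Nbar|\le\Delta$ with probability at least $15/16$, so $E\pi\ge2^{-h-2}$.
On average over the coins, the large accepted rectangles thus have total measure at least $2^{-h-3}$.
Now \eqref{eq: cosh} gives $\Xi\ge2^{-h-3}e^{16Kh}$, which contradicts \eqref{eq: Xi upper}.
\end{proof}

The last ingredient is a variant of Lemma~1 of~\cite{BC15}.

\begin{lemma}\label{lem: flat}
If $s=\lfloor\sigma(\alpha)/4\rfloor\ge1$, then some integer $y\ge1$ satisfies $2sy\le m$ and $sg(y)\le\alpha^{-1}g(1)$.
\end{lemma}
\begin{proof}
Take a maximizer of \eqref{eq: sigma} and let $y$ be its $(2s)$th smallest nonzero frequency.
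At least $2s$ of its nonzero frequencies are at least $y$, which gives the first inequality.
At least $2s$ are at most $y$, which gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: lower}]
Let $s=\lfloor\sigma(\epsilon^2/h)/4\rfloor$.
We may decrease the constant $c$ of Lemma~\ref{lem: communication} so that $c\le1$ and $\lg(s+1)+2\le s/4096$ whenever $s\ge1/c$.
If $h>cs$, then $\sigma_h=O(1)$ and there is nothing to prove.
So assume $h\le cs$.
Take $y$ from Lemma~\ref{lem: flat} with $\alpha=\epsilon^2/h$, and put $t=\min\{s,h/\epsilon^2\}$.
With $\Nbar$ and $\Delta$ as in Lemma~\ref{lem: communication}, we have
\[h\le t\le s,\qquad sg(y)\le tg(1),\qquad\epsilon t\le\Delta.\]

We use the stream of~\cite{BC15}.
Alice inserts $y$ copies of each item of $[s]\setminus X$, and then Bob inserts one copy of each item of $Y$.
The length is at most $s(y+1)\le m$.
Items in $X\cap Y$, in $Y\setminus X$, and in $[s]\setminus(X\cup Y)$ have frequencies $1$, $y+1$, and $y$, respectively.
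Thus
\[g(f)=\Gamma N+|Y|g(y+1)+(s-|X|-|Y|)g(y),\]
where $\Gamma=g(1)+g(y)-g(y+1)\ge g(1)$.
Also $g(f)\le Ng(1)+sg(y)\le(N+t)g(1)$.

Alice first sends $|X|$.
Given a proof $w$, the players can simulate the verifier with fewer than $2kv$ bits of communication.
If it outputs a number, Bob substitutes that number for $g(f)$ in the identity above and solves for an estimate $\hat N$.
When the number is accurate,
\[|\hat N-N|\le\epsilon(N+t)\le\tfrac12|N-\Nbar|+2\Delta.\]
Say that the run \emph{passes} if it outputs a number and $|\hat N-\Nbar|\le4\Delta$.
If $|N-\Nbar|\le\Delta$, every accurate output passes, so some $w$ passes with probability at least $2/3$.
If $|N-\Nbar|>12\Delta$, no accurate output passes, so every $w$ passes with probability at most $1/3$.

The players choose $w\in\{0,1\}^h$ uniformly with public coins.
They make $O(h)$ independent runs with this $w$, and accept if a majority of the runs pass.
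By the Chernoff bound, this protocol satisfies the hypotheses of Lemma~\ref{lem: communication}.
It communicates $O(hkv)+\lg(s+1)+2$ bits.
Hence $hkv=\Omega(s)$, that is, $v=\Omega(\sigma_h/k)$.
\end{proof}

\section{Correctness of the schemes}\label{sec: upper}

We assume that the stream is nonempty and start with the part of the verifier that needs no prover.

\begin{lemma}\label{lem: sampling}
For each integer $V\ge1$, there is a one-pass algorithm using $O(VL^2)$ bits that returns a number $\hat F$, a rate $q$, and a set $W\subseteq\supp(f)$ together with its frequencies, with the following property.
Fix the stream and weights $0\le\gamma_d\le g(f_d)$.
With probability at least $0.97$, we have $F_0\le\hat F\le2F_0$ and, provided that
\begin{equation}\label{eq: spread}
\max_d\gamma_d\le\epsilon^2Vg(f)/F_0,
\end{equation}
the sum $q^{-1}\sum_{d\in W}\gamma_d$ is within $\epsilon g(f)$ of $\sum_d\gamma_d$.
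\end{lemma}
\begin{proof}
An estimate $\hat F\in[F_0,2F_0]$ can be computed in one pass with $O(\log n)$ bits and success probability $0.99$~\cite{KNW10}.
Condition on such a value.
Independently of it, for each $j=0,\ldots,L$, sample the items pairwise independently at rate $2^{-j}$ and count the sampled items exactly.
Abandon a rate as soon as more than $40000V$ of its sampled items have appeared.

At the end, return the sample at the smallest rate $q\ge\min\{1,200V/\hat F\}$.
Then $qF_0\le400V$, so by Markov's inequality this rate was abandoned with probability at most $0.01$.
If $q=1$, the estimate is exact.
Otherwise $q\ge100V/F_0$.
The estimate, taken without abandonment, is unbiased and has variance at most $q^{-1}g(f)\max_d\gamma_d\le\epsilon^2g(f)^2/100$.
Chebyshev's inequality finishes the proof.
\end{proof}

Let $\Lambda$ be the set of integers in $[0,2m]$ whose binary digits after the leading six are all zero, so $|\Lambda|=O(L)$.
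A \emph{labeling} of $f$ gives each $d\in\supp(f)$ a label $x_d\in\Lambda$ with $|f_d-x_d|\le x_d/4$.
Its \emph{profile of degree $D$} is the table of integers
\[M_{x,j}=\sum_{d:\,x_d=x}(f_d-x)^j,\qquad x\in\Lambda\setminus\{0\},\quad0\le j\le D.\]
A labeling can be too long to send or to store, but its profile is short.
Appendix~\ref{app: details} proves that a profile can be verified.

\begin{proposition}\label{prop: profile}
For positive integers $s\le2m$, $h$, and $D$, there is an online protocol with proof length $h(DL)^{O(1)}$ and space $\lceil s/h\rceil(DL)^{O(1)}$ such that the following hold.
\begin{enumerate}
\item[(i)] For every insertion-only stream and every proof, with probability at least $0.99$ the verifier either rejects or outputs the degree $D$ profile of some labeling of $f$.
\item[(ii)] If $F_0\le s$, the honest proof is rejected with probability at most $0.01$.
\end{enumerate}
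\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm: upper}]
Write $\sigma=\sigma(\epsilon^2/h)=h\sigma_h\ge1$, and choose $\sbar$ as in Algorithm~\ref{algo: verifier}.
Fix the stream.
For soundness, fix the proof as well, and for completeness use the honest one.
We apply Lemma~\ref{lem: sampling} to at most two weight vectors, neither of which depends on the verifier's coins, and we apply Proposition~\ref{prop: profile} once.
All of their guarantees hold together with probability at least $0.92$, and we assume that they do.

Suppose first that $\hat F>2\sbar$, so that $F_0>\sigma$.
By \eqref{eq: sigma}, any $\sigma+1$ items of the support contribute more than $hg(1)/\epsilon^2$ to $g(f)$.
Averaging over all such sets of items gives
\[\frac{g(f)}{F_0}>\frac{hg(1)}{\epsilon^2(\sigma+1)}.\]
Thus \eqref{eq: spread} holds for $\gamma_d=g(f_d)$ whenever $V\ge2\sbar/h$, and the sample gives an accurate output.
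Both schemes ignore the proof in this case.
It remains to treat $\hat F\le2\sbar$, in which case $F_0\le2\sbar$.

\emph{Part (a).}
Apply Proposition~\ref{prop: profile} with $s=2\sbar$.
The honest proof is accepted, and any accepted proof yields the profile of a labeling.
Expand $P_x(z)=\sum_ja_{x,j}(z-x)^j$.
The verifier outputs
\[\sum_{x,j}a_{x,j}M_{x,j}=\sum_{d\in\supp(f)}P_{x_d}(f_d),\]
which is accurate by the definition of local degree.

\emph{Part (b).}
Take $V=\lceil2\kappa\sbar/(\epsilon^2h)\rceil$, and note that $\kappa\ge1$.
After the stream, the prover lists a set $U$ of at most $h$ items in increasing order, each with a claimed frequency $\tilde f_d\in[m]$.
The honest list consists of the $\min\{h,F_0\}$ least frequent items of the support, with ties broken by name.
While reading the list, the verifier checks its format and computes $|U|$, $y=\max_{d\in U}\tilde f_d$, and $G=\sum_{d\in U}g(\tilde f_d)$.
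It also removes the listed items from $W$.

To check the list, the verifier extends the stream by $4m-\tilde f_d$ copies of each $d\in U$.
The extended stream has length at most $5m^2$; call its frequency vector $f'$.
Proposition~\ref{prop: profile} is run on the extended stream, with this length bound, $s=2\sbar$, and $D=2$.
The honest extension does not depend on the seed and adds no new items, so (ii) applies to it.

Every label satisfies $\frac45f'_d\le x_d\le\frac43f'_d$.
Listed items have $f'_d\ge3m$ and unlisted items have $f'_d\le m$, so the listed items are exactly those with labels above $2m$.
From the profile, the verifier can therefore compute
\[\sum_{d\in U}(f'_d-4m)^2=\sum_{d\in U}(f_d-\tilde f_d)^2.\]
It rejects unless this sum is zero.
The entries $M_{x,0}$ with $x\le2m$ show which labels the unlisted items have.
If there are no unlisted items, the verifier outputs $G=g(f)$.
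Otherwise it rejects unless $|U|=h$ and all those labels are at least $4y/5$.
The honest list passes these tests.

If the tests pass, every unlisted item of the support has $f_d\ge3y/5$, and so
\[g(f_d)\le\kappa g(2f_d)\le\kappa g(y)\le\kappa g(f)/h\le\epsilon^2Vg(f)/F_0.\]
Hence \eqref{eq: spread} holds for the weights that equal $g(f_d)$ outside $U$ and zero on $U$.
The output $G+q^{-1}\sum_{d\in W\setminus U}g(f_d)$ is accurate.

In both parts, the stated costs are the sums of those in Lemma~\ref{lem: sampling} and Proposition~\ref{prop: profile}, plus $O(hL)$ bits of proof for the list in part~(b).
\end{proof}

\section{Computing and rescaling $\sigma_h$}\label{sec: computing}

Write $\sigma=h\sigma_h$ again.
The number $\sbar$ can be found with $O(L)$ evaluations of $g$, by the method of~\cite{BC15}.
Let
\[s(y)=\left\lfloor\min\left\{n,\ \frac my,\ \frac{hg(1)}{\epsilon^2g(y)}\right\}\right\rfloor,\]
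where the last entry is infinite if $g(y)=0$.
Let $s^*$ be the maximum of $s(y)$ over the powers of two $y\le m$.
A vector with $s(y)$ frequencies equal to $y$ is feasible, so $s^*\le\sigma$.
Rounding the $y$ of Lemma~\ref{lem: flat} up to a power of two shows that $s^*\ge\lfloor\sigma/4\rfloor$.
Thus $\sbar=\min\{n,4s^*+3\}$ lies between $\sigma$ and $7\sigma$.

Finally, let $\sigma'=\sigma(\epsilon^2,g,\lfloor m/h\rfloor,\lfloor n/h\rfloor)$, taken to be zero if $h>n$.
Placing $h$ copies of a maximizer for $\sigma'$ side by side shows that $h\sigma'\le\sigma$.
Conversely, $\lfloor\sigma/(4h)\rfloor$ items with the frequency $y$ of Lemma~\ref{lem: flat} are feasible for $\sigma'$.
Therefore
\[\sigma'\le\sigma_h\le4(\sigma'+1).\]
This is the sense in which a proof of $h$ bits divides $m$ and $n$ by $h$.

\appendix

\section{Proof of Lemma~\ref{lem: variance}}\label{app: variance}

We generate $\mu_\theta$ in two steps.
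First draw independent pairs $H_j=(I_j,J_j)$, for $j\in[s]$, that take the values $00,10,01,11$ with probabilities proportional to
\[\theta,\qquad2(1-\theta),\qquad2(1-\theta),\qquad4\theta.\]
Then let $X_j$ be a fair bit if $I_j=1$ and zero otherwise, and independently define $Y_j$ from $J_j$ in the same way.
The resulting weights of $(X_j,Y_j)=00,10,01,11$ are $2,1,1,\theta$, as required.

Let $\nu$ be the law of $(H,X,Y)$ conditioned on $(X,Y)\in R=A\times B$.
Probabilities and expectations below are under $\nu$ unless we say otherwise.
Because $R$ is a rectangle, $X$ and $Y$ remain independent given $H$.

\paragraph{One coordinate.}
Let $T_j=((H_i)_{i\ne j},X_{<j},Y_{>j})$, and fix a value of $T_j$ that has positive probability.
Before conditioning on $R$, the three variables $(H_j,X_j,Y_j)$, $X_{>j}$, and $Y_{<j}$ are independent given $T_j$.
So the prior probability of $R$, given $T_j$, $H_j$, $X_j=x$, and $Y_j=y$, has the form $a(x)b(y)$.
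Here $a$ and $b$ are nonnegative, are determined by $T_j$, and are not identically zero.
Define $\alpha_j,\beta_j\in[-1,1]$ by
\[(a(0),a(1))\propto(1-\alpha_j,1+\alpha_j),\qquad(b(0),b(1))\propto(1-\beta_j,1+\beta_j).\]
By Bayes' rule, given $T_j$, the values $H_j=00,10,01,11$ have probabilities proportional to
\begin{equation}\label{eq: weights}
\theta(1-\alpha_j)(1-\beta_j),\quad2(1-\theta)(1-\beta_j),\quad2(1-\theta)(1-\alpha_j),\quad4\theta.
\end{equation}
These four weights sum to at most $8$.
Given $T_j$ and $H_j$, the bit $X_j$ has mean $(1+\alpha_j)/2$ if $I_j=1$, and $Y_j$ has mean $(1+\beta_j)/2$ if $J_j=1$.
Since $X$ and $Y$ are independent given $H$, these are also the means of $X_j$ given $(H,X_{<j})$ and of $Y_j$ given $(H,Y_{>j})$.

\paragraph{Half of the coordinates are balanced.}
The relative entropy of $\nu$ with respect to the prior is $\ln(1/\mu_\theta(R))\le s/256$.
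Apply the chain rule, revealing first $H$, then $X$ from left to right, and then $Y$ from right to left.
Discard the term for $H$ and apply Pinsker's inequality to the other terms.
This gives
\begin{equation}\label{eq: entropy}
\sum_jE\eta_j\le\frac s{256},\qquad\text{where }\eta_j=\tfrac12(I_j\alpha_j^2+J_j\beta_j^2).
\end{equation}

Call $T_j$ \emph{balanced} if $|\alpha_j|\le1/2$ and $|\beta_j|\le1/2$.
We claim that $E[\eta_j\mid T_j]\ge1/128$ when $T_j$ is not balanced.

Suppose first that $|\alpha_j|$ and $|\beta_j|$ both exceed $1/2$.
Since $\theta\le1/2$, the first weight in \eqref{eq: weights} is at most the second.
So $H_j\ne00$ with probability at least $1/2$, and on that event $\eta_j\ge1/8$.
Otherwise, by symmetry, we may suppose that $|\alpha_j|>1/2\ge|\beta_j|$.
The second weight is then at least $1/2$.
So $H_j=10$ with probability at least $1/16$, and on that event $\eta_j\ge1/8$.
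This proves the claim.
With \eqref{eq: entropy} it gives
\[\sum_j\nu(T_j\text{ is balanced})\ge s/2.\]

\paragraph{The variance.}
Apply Lemma~\ref{lem: bessel} conditionally on $H$.
By the independence of $X$ and $Y$ given $H$, each product of two conditional expectations is the conditional expectation of the product.
Hence
\[\Var N\ge E[\Var(N\mid H)]\ge\sum_jE\big[\Var(X_j\mid H,X_{<j})\,\Var(Y_j\mid H,Y_{>j})\big].\]
By \eqref{eq: weights}, $H_j=11$ with probability at least $\theta/2$ given any value of $T_j$.
If $T_j$ is balanced and $H_j=11$, both variances in the $j$th term are at least $3/16$.
We conclude that
\[\Var N\ge\frac s2\cdot\frac\theta2\cdot\frac9{256}\ge\frac{\theta s}{128},\]
which proves the lemma.\qed

\section{Details of the profile protocol}\label{app: details}

We prove Proposition~\ref{prop: profile} in three steps.
First, an approximate count can be decoded from the parities of a few counters.
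Second, a sum of polynomials can be verified even when parities decide which polynomial is used in each term.
Third, two tests make it unnecessary to trust the seed that defines the counters.

The first lemma is a form of the parity sketch for Hamming weight of Kushilevitz, Ostrovsky, and Rabani~\cite{KOR00}.
To get a short seed we use level sampling as in~\cite{BJKST02}.

\begin{lemma}\label{lem: parity}
Let $0<\delta<1/2$ and $B=L+\lg(1/\delta)$.
There are sets $Q_1,\ldots,Q_\ell\subseteq[m]$, determined by a random seed, and a decoder with the following property.
For each $T\subseteq[m]$, given the seed and the parities of the numbers $|T\cap Q_i|$, the decoder returns a nonnegative integer that is within $|T|/20$ of $|T|$ with probability at least $1-\delta$.
The number $\ell$, the seed length, and the space needed to decode or to test membership in $Q_i$ are all $B^{O(1)}$.
\end{lemma}
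\begin{proof}
Let $b_0=10^6$.
The seed specifies a pairwise independent map $u:[m]\to\{0,1\}^L$ and an independent uniform element $\omega\in\F_{2^e}$.
For $0\le j\le L$, let $T_j$ consist of those $i\in T$ for which $u(i)$ starts with $j$ zeros.
In a fixed basis over $\F_2$, each coordinate of the fingerprint $\sum_{i\in T_j}\omega^i$ is a parity of the required form.

Two different subsets of $[m]$ have the same fingerprint with probability at most $m2^{-e}$.
Choose $e=O(L)$ so that $(L+1)(m+1)^{b_0}m2^{-e}\le0.01$.
The decoder compares each fingerprint with those of all sets of size at most $b_0$.
With probability at least $0.99$ it learns, for every $j$, whether $|T_j|\le b_0$ and, if so, the value of $|T_j|$.
It returns $2^j|T_j|$ for the least such $j$, or zero if there is none.

This is exact when $|T|\le b_0$.
Otherwise let $j^*\le L$ be least with $2^{-j^*}|T|\le b_0/2$, so that $2^{-j^*}|T|>b_0/4$.
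By Chebyshev's inequality, the probability that $2^j|T_j|$ differs from $|T|$ by more than $|T|/20$ for some $j\le j^*$ is at most
\[\sum_{j\le j^*}\frac{400\cdot2^j}{|T|}\le\frac{3200}{b_0}<0.01.\]
Outside this event $|T_{j^*}|\le b_0$, so the decoder stops at some $j\le j^*$ and its answer is good.
The median of an odd number $O(\lg(1/\delta))$ of independent copies fails with probability at most $\delta$.
\end{proof}

The second lemma combines the sum-check of~\cite{AW09,CCMT14} with the modulus-amplifying polynomials of circuit complexity~\cite{Yao90,BT94}, which go back to Toda.
Random linear forms were used inside a streaming sum-check by Gur and Raz~\cite{GR15}, with trusted randomness.

\begin{lemma}\label{lem: sumcheck}
Let $s\le4m$, $0<\delta<1/2$, and $B\ge L+\lg(1/\delta)$.
Suppose that the stream defines vectors $z_1,\ldots,z_s\in\{0,\ldots,m^3\}^\ell$ with $\ell\le B$.
They start at zero, and each update adds a vector to one of them.
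For each $\pi\in\{0,1\}^\ell$, let $G_\pi$ be an integer polynomial of degree at most $B$ whose coefficients have absolute values summing to at most $2^B$.
Suppose that the verifier can compute the effect of an update, and can evaluate $G_\pi$ modulo a prime of $B^{O(1)}$ bits, in space $B^{O(1)}$.
Then the integer
\[\Sigma=\sum_{i=1}^sG_{z_i\bmod2}(z_i)\]
can be verified in space $\lceil s/h\rceil B^{O(1)}$, with a proof of $hB^{O(1)}$ bits sent after the stream.
The honest proof is always accepted, and any proof leads to a wrong value with probability at most $\delta$.
\end{lemma}
\begin{proof}
Choose $a=B^{O(1)}$ with $2^a>2s\,2^Bm^{3B}$, so that $\Sigma$ is determined by its residue modulo $2^a$.
Let $A_1(z)=3z^2-2z^3$, and note that $1-A_1(z)=(1-z)^2(1+2z)$.
If $z$ is congruent to $0$ or $1$ modulo $2^j$, then $A_1(z)$ is congruent to the same value modulo $2^{2j}$.
So the $\lceil\lg a\rceil$-fold iterate $A$ of $A_1$ satisfies $A(z)\equiv(z\bmod2)\pmod{2^a}$ for every integer $z$.
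It has degree at most $3a^2$, and by induction $|A(z)|\le(3m^3)^{\deg A}$ for $0\le z\le m^3$.
For a vector $z=(z^{(1)},\ldots,z^{(\ell)})$ define
\[P(z)=\sum_{\pi\in\{0,1\}^\ell}G_\pi(z)\prod_{j:\,\pi_j=1}A(z^{(j)})\prod_{j:\,\pi_j=0}\big(1-A(z^{(j)})\big).\]
Then $P(z_i)\equiv G_{z_i\bmod2}(z_i)\pmod{2^a}$, so it suffices to verify the integer $\sum_iP(z_i)$.
We have a priori bounds $\deg P\le D_0$ and $|\sum_iP(z_i)|\le2^{D_1}$ with $D_0,D_1=B^{O(1)}$.

We may assume $h\le s$.
Fix a prime $q$ of $B^{O(1)}$ bits that exceeds both $2^{D_1+1}$ and $(hD_0+1)/\delta$.
It now suffices to verify the sum in $\F_q$.
The verifier can evaluate $P$ over $\F_q$ in space $B^{O(1)}$ by enumerating $\pi$.

Arrange the vectors in an array $(z_{i,j})$ with $i\in[h]$ and $j\in[\lceil s/h\rceil]$.
Pad the array with zero vectors, whose known contribution is subtracted at the end.
Let $\chi_1,\ldots,\chi_h$ be the Lagrange basis for the points $1,\ldots,h$ of $\F_q$, and put
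\[\tilde z_j(\rho)=\sum_i\chi_i(\rho)z_{i,j},\qquad S(\rho)=\sum_jP(\tilde z_j(\rho)).\]
The verifier picks a private uniform $\rho\in\F_q$.
It maintains all the vectors $\tilde z_j(\rho)$ during the pass, which is possible because they are linear in the updates.
At the end it computes $S(\rho)$.

The polynomial $S$ has degree at most $hD_0$, and the prover sends its claimed values at $1,\ldots,hD_0+1$.
As these values arrive, the verifier adds up the first $h$ of them and evaluates their interpolating polynomial at $\rho$ by Lagrange's formula.
It accepts the sum if that evaluation equals $S(\rho)$.
A polynomial other than $S$ passes with probability at most $hD_0/q\le\delta$.
\end{proof}

In the remaining step, the use of a hash function chosen by the prover and the quadratic test for collisions come from~\cite{CCGT14}.
Separating a few items by a small modulus is from~\cite{FKS84}.

\begin{proof}[Proof of Proposition~\ref{prop: profile}]
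Round $s$ up to a power of two, so $s\le4m$.
Choose $K=O(L)$ with $K\ge3$ and $K!\ge200s$, and let $r_0=K^2L$.
The seed specifies a $K$-wise independent hash function $\phi:[n]\to[s]$.
Independently, it specifies the sets $Q_i$ of Lemma~\ref{lem: parity}, with $\delta=1/(200s\,r_0^2(2L+1))$.
The seed has $L^{O(1)}$ bits, and the verifier stores it.

\emph{The counters.}
The fibers of $\phi$ are called \emph{cells}.
For each $r\in[r_0]$, \emph{row} $r$ of a cell is its partition into $r$ \emph{buckets} according to residue modulo $r$.
Each bucket has the three counters
\[c_0=\sum_df_d,\qquad c_1=\sum_df_d\,d,\qquad c_2=\sum_df_d\,d^2,\]
where the sums are over the items in the bucket.
It also has $2L+1$ sets of stream positions.
The first is the set of all positions at which its items occur.
For each $e\in[L]$ and $b\in\{0,1\}$ there is one more, consisting of those positions whose item has $e$th binary digit $b$.
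For each of these sets $T$ and each $i$, the bucket has a counter $|T\cap Q_i|$.

The counters of one cell form a vector with $L^{O(1)}$ entries, each at most $m^3$.
An update changes the vector of a single cell, by an amount determined by the seed, the item and the position.
The verifier never stores these vectors, and uses them only through Lemma~\ref{lem: sumcheck}.

\emph{Selecting and labeling buckets.}
The following rule depends only on the seed and on the parities of a cell's counters.
Use Lemma~\ref{lem: parity} to estimate the size of every position set.
Call a bucket \emph{apparently pure} if, for every digit $e$, one of its two estimates is zero.
Select the first row whose buckets are all apparently pure, or row $1$ if there is none.
Label each bucket of that row by the estimate for its first position set, rounded down to an element of $\Lambda$.
For every seed, the selected buckets of all the cells partition $[n]$.

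\emph{The tests.}
Let $D'=\max\{D,2L\}$.
Using Lemma~\ref{lem: sumcheck}, the verifier obtains the integers
\[\Sigma_0=\sum_{\text{selected}}(c_0c_2-c_1^2),\qquad M_{x,j}=\sum_{\text{selected, label }x}(c_0-x)^j\]
for all $x\in\Lambda$ and $0\le j\le D'$.
Each sum has the form required by that lemma, with $B=(DL)^{O(1)}$.
We run these $O(D'L)$ instances in parallel, with total error probability at most $0.01$.
This gives the stated proof length and space.
The verifier rejects unless every instance accepts and
\begin{equation}\label{eq: tests}
\Sigma_0=0\qquad\text{and}\qquad M_{x,2L}\le m(x/8)^{2L}\quad\text{for all }x\in\Lambda.
\end{equation}
If it does not reject, it outputs the $M_{x,j}$ with $x\ne0$ and $j\le D$.

\emph{Proof of (i).}
Fix any seed, and suppose that the verified integers are correct and satisfy \eqref{eq: tests}.
In each bucket,
\[c_0c_2-c_1^2=\sum_{d<d'}f_df_{d'}(d-d')^2\ge0.\]
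So $\Sigma_0=0$ implies that each selected bucket holds at most one item of the support.
If it holds one, then $c_0$ is the frequency of that item.
The terms of $M_{x,2L}$ are nonnegative, so each selected bucket with label $x$ has
\[|c_0-x|\le m^{1/(2L)}x/8\le x/4.\]
In particular, its label is zero exactly when $c_0=0$.
Giving each item of the support the label of its bucket therefore defines a labeling, and the output is the profile of that labeling.

\emph{Proof of (ii).}
Suppose that $F_0\le s$ and that the seed is random.
Some cell contains $K$ or more items of the support with probability at most $s\binom sKs^{-K}\le s/K!\le1/200$.
There are at most $s\,r_0^2(2L+1)$ position sets, and they do not depend on the sets $Q_i$.
So all of their sizes are estimated correctly except with probability $1/200$.
Assume that neither failure occurs.

In any cell, the product of the absolute differences between pairs of items of the support is a positive integer less than $2^{r_0}$.
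The least common multiple of $1,\ldots,r_0$ is at least $2^{r_0}$, because $r_0\ge7$~\cite{Nai82}.
Hence some $r\le r_0$ divides none of the differences, and row $r$ separates the items.

A correct estimate is zero exactly when its set is empty.
So a bucket is apparently pure exactly when it holds at most one item of the support.
Every selected row therefore separates the items of its cell, and $\Sigma_0=0$.

A selected bucket with $c_0=0$ has label zero.
Any other selected bucket has a label $x$ with $\frac{31}{32}\cdot\frac{19}{20}c_0\le x\le\frac{21}{20}c_0$, which implies $|c_0-x|\le x/8$.
There are at most $m$ selected buckets with $c_0>0$.
Thus \eqref{eq: tests} holds and the verifier accepts.
\end{proof}

\end{document}
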